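# Open-World Knowledge Graph Evaluation for Arbitrary Rankings: the Range of MRR and the Cost of a Correct Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph completion (KGC) models are tested on graphs from which many true facts are missing. Yang, Lin and Zhang (2022) showed that the reported mean reciprocal rank (MRR) then grows only logarithmically with model strength. Their theorem treats the model as a classifier without false positives. In this paper we remove that assumption and obtain the exact expectation of ranking-based metrics for every ranking. We then determine the range of the reported MRR at each strength. The known logarithmic law is the lower end of this range, while at the upper end a model of any fixed positive strength looks asymptotically perfect. We also determine the cost of repairing the evaluation. With $N$ answers per query, reliably choosing the stronger of two models takes $\exp(\Theta(N^{1/3}))$ queries in the worst case. This holds for every metric that decreases to zero and every fixed gap in strength below one. For the standard metrics we find the dependence of the exponent on the sparsity and the gap as well.

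## 1 Introduction

A KGC model answers a query by ranking entities. A true answer that is absent from the graph is counted as a mistake, so it pushes down every test answer ranked after it. Yang et al. (2022) quantified this effect. Suppose that a query has $N$ answers, each missing with probability $\beta$. Suppose also that the model accepts each answer with probability $\ell$ and accepts no false entity. Their main theorem (Theorem 4.1 there) gives

$$\mathbb E(\mathrm{MRR})\approx\frac{\ln \ell+\ln\beta+\ln(N+2)+\gamma}{\beta(N+1)},\tag{1}$$

where $\gamma$ is Euler's constant. This curve is flat but increasing, so enough queries will reveal the stronger model. They leave more realistic models of prediction as future work.

Table 1 shows what changes when false entities can appear among the answers. Ranking A has almost five times the closed-world MRR of ranking B. Nevertheless, B reports the larger expectation, although facts are missing independently of both rankings.

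**Table 1:** Two rankings with $N=1000$ and $\beta=1/2$. The intervals are proved in Appendix A.2.

| Ranking | Order of the list | Closed-world MRR | Expected reported MRR |
|---|---|---|---|
| A | 700 answers, the others not retrieved | 0.700 | in $[0.01285,\,0.01288]$ |
| B | 100 answers, 19 false entities, 900 answers | 0.145 | in $[0.01296,\,0.01303]$ |

Our contributions concern the two problems that Yang et al. identified.

1. **Metric degradation.** We extend (1) to every ranking, with an explicit error bound (Theorem 4.1). We find the smallest and largest reported MRR at each strength (Theorem 4.2). A strength of order $\ln^2(\beta N)/(\beta N)$ is necessary and sufficient to overtake some ranking of any fixed strength below one, and we give the leading constant.
2. **Metric inconsistency.** We consider all evaluation procedures, including those that correct for a known $\beta$. For a small gap $\Delta$ in closed-world MRR, down to exponentially small gaps, the optimal number of queries is (Theorem 4.3)
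$$\exp\Big(\Theta\Big(\big(\tfrac{\beta N}{1-\beta}\big)^{1/3}\ln^{2/3}\tfrac1\Delta\Big)\Big).$$

We also treat correlated missing facts, and show that less focus-on-top metrics do not remove the worst-case inconsistency.

## 2 Background and related work

**KG evaluation.** We use the filtered ranks of Bordes et al. (2013). Zhou et al. (2022) study label sparsity empirically by completing a test set by hand. In recommendation, Krichene and Rendle (2020) show that sampling negatives can reverse comparisons under top-heavy metrics. Steck (2010) observes that unfiltered recall can be estimated without bias when positives are missing at random. Filtered ranks behave differently because the filter itself depends on the missing facts.

**Open-world assumption.** The closest work is Yang et al. (2022), whose model of missing facts we adopt. Besides (1), they derive a requirement of order $\Delta^{-2}$ queries from a normal approximation, and a version of (1) with correlation. Both are for the classification model. They propose log-MRR and $p$-MRR as remedies. Moon et al. (2026) propose metrics with adjustable sharpness and popularity weights, and study their consistency in the open world. We know of no earlier sharp range or minimax query bound for arbitrary rankings.

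**Population recovery.** Polyanskiy et al. (2017) and De et al. (2017) show that recovering a distribution on $\{0,1\}^d$ to accuracy $\delta$ under bit-flip noise takes $\exp(\Theta(d^{1/3}\ln^{2/3}(1/\delta)))$ samples. The form of our exponent and the strategy behind Theorem 4.3 come from this line of work: analytic continuation for the upper bound, and two nearly indistinguishable priors for the lower bound. Our problem needs a new construction, since the number of answers is fixed, two rankings are visible, and the target is a general metric. We also use the dual polynomial of Špalek (2008) and Bun and Thaler (2013), and Carleman's continuation formula (see Aizenberg, 1993). We prove the versions we need.

## 3 Open-world problem

Fix a query and remove its training answers. The remaining candidates are $N$ *answers*, which are true in the closed-world graph, and some *false entities*.

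**Definition 3.1 (Ranking).** A ranking is any linear order of the candidates. The *closed-world rank* $r_i$ of its $i$-th answer is one plus the number of false entities above that answer. We write $N_r=\#\{i:r_i\le r\}$, so that $N_r/N$ is the closed-world Hits@$r$.

Every nondecreasing sequence $r_1\le\dots\le r_N$ can occur. We allow $r_i=\infty$ for an answer that is not retrieved. This is the limit of a long candidate list, which Yang et al. also take when they drop the remainder $\delta$ in their Lemma 4.1.

**Definition 3.2 (Metric and Strength).** A metric is a nonincreasing function $h$ on the positive integers with $h(1)=1$ and $h(r)\to0=h(\infty)$. The strength of a ranking is its closed-world score $\frac1N\sum_i h(r_i)$. The strength of a random ranking is the expectation of this score.

The *standard metrics* are MRR ($h=1/r$), Hits@$K$ ($h=\mathbb I(r\le K)$), $p$-MRR ($h=r^{-p}$, $p>0$) and log-MRR ($h=1/\log_2(r+1)$).

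**Definition 3.3 (Reported Metric).** Let $X_i=1$ if the $i$-th answer is missing, and let $M_i=X_1+\dots+X_i$. An answer with $X_i=0$ is a *test answer* and has filtered rank $r_i+M_{i-1}$. The reported metric $\mathfrak M$ is the mean of $h(r_i+M_{i-1})$ over the test answers. Its expectation is taken given that a test answer exists. The *pooled metric* is

$$S=\frac{\mathbb E\sum_i(1-X_i)\,h(r_i+M_{i-1})}{\mathbb E\sum_i(1-X_i)}.$$

Yang et al. use $\mathfrak M$, whereas $S$ corresponds to averaging over all test triples of many queries. We ask:

> *With no assumption on the rankings, what does the reported metric say about strength, and how many queries are needed to find the stronger model?*

## 4 Degradation and inconsistency for arbitrary rankings

Proofs are collected in Appendix A.1. Except in Section 4.3, we use the following models.

- **Missing fact model.** The $X_i$ are independent of each other and of the rankings, with $P(X_i=1)=\beta\in(0,1)$. We set $\alpha=1-\beta$ and $\lambda=\beta N$.
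- **Prediction model.** The ranking is arbitrary. Formulas for a random ranking follow by averaging.

We write $B(k,\beta)$ for a binomial variable, $H_n$ for the $n$-th harmonic number, and $\psi$ for the digamma function.

### 4.1 Degradation of the expectation

The expectation is an explicit transform of the closed-world Hits curve.

**Lemma 4.1 (Expectation for Every Ranking).** *For a metric $h$ and a ranking, let*

$$L(\beta)=\sum_{r\ge1}\Big(h(r)-\mathbb E\,h\big(r+B(N_r,\beta)\big)\Big).\tag{2}$$

*Then $S=L(\beta)/\lambda$, and*

$$\mathbb E(\mathfrak M)=\frac{1}{\beta(1-\beta^N)}\int_\beta^1u^NL(\beta/u)\,du,\qquad \frac{L(\beta)}{\beta(N+1)}\le\mathbb E(\mathfrak M)\le\frac{L(\beta)}{\beta N}.\tag{3}$$

In the classification model this gives an exact form of (1).

**Corollary 4.1 (Classification Model).** *Suppose that each answer independently has closed-world rank $1$ with probability $\ell>0$, and rank $\infty$ otherwise. Let $G_n(p)=H_n+\ln p+\sum_{j>n}(1-p)^j/j$. Then, for MRR,*

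$$\mathbb E(\mathfrak M)=\frac{G_{N+1}(\ell\beta)-\beta^{N+1}G_{N+1}(\ell)}{\beta(N+1)(1-\beta^N)}.$$

For general rankings, the logarithm is replaced by a series.

**Theorem 4.1 (Expectation of MRR for Every Ranking).** *For MRR and any ranking, let*

$$\tilde L=\sum_{r\ge1}\Big(\frac1r-\frac1{r+\beta N_r}\Big).$$

*Then*

$$0\le\tilde L-L\le\min\Big\{1,\frac1{\beta(N_1+1)}\Big\}.$$

If $N_r=\ell N$ for all $r$, then $\tilde L=\psi(1+\lambda\ell)+\gamma\approx\ln(\lambda\ell)+\gamma$, as in (1). Other rankings of the same strength can be far from this value. To measure how far, let $L_{\min}(\ell)$ be the infimum of $L$ over rankings of strength at least $\ell$. Let $L_{\max}(\ell)$ be its supremum over rankings of strength at most $\ell$. Both range over single, nonrandom rankings.

**Theorem 4.2 (Range of MRR).** *Consider MRR and $\ell\in(0,1]$.*

*(a) Let $\kappa\in(0,\lambda]$ solve $\kappa(1+\ln(\lambda/\kappa))=\lambda\ell$, and put*

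$$J=\ln(1+\kappa)+\frac{\kappa}{1+\kappa}\ln\frac\lambda\kappa .$$

*For all $N$ and $\beta$,*

$$\ln(1+\lambda\ell)\le L_{\min}(\ell)\le\ln(1+\lambda\ell)+2,\qquad J-3\le L_{\max}(\ell)\le J+1 .$$

*(b) Let $\rho_\ell=\lfloor1/\ell\rfloor$ and $d(\ell)=H_{\rho_\ell-1}-\ln(\rho_\ell\ell)$. For fixed $\ell$ and $\lambda\to\infty$,*

$$L_{\min}(\ell)=\ln\lambda+\gamma-d(\ell)+o(1),\qquad L_{\max}(\ell)=\ln\lambda+\gamma+o(1).$$

*(c) Fix $\ell<1$. Consider the rankings whose expected reported MRR exceeds that of some ranking of strength at least $\ell$. As $\lambda\to\infty$, the infimum of their strengths is*

$$(1+o(1))\,\frac{\ln^2\lambda}{d(\ell)\,\lambda}.$$

By (3), $0\le L-\lambda\,\mathbb E(\mathfrak M)\le H_N/(N+1)$. Hence (b) and (c) apply to both ways of averaging.

For $\ell>1/2$ we have $d(\ell)=-\ln\ell$, so (1) is asymptotically the *smallest* value that a ranking of strength $\ell$ can report. The largest value does not depend on $\ell$ in its first two terms, and these are the terms of a perfect ranking.

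### 4.2 Inconsistency and the number of queries

The reversals above occur in expectation, so averaging MRR over more queries does not remove them. One could instead compute a different statistic from the test data. We now determine what the best such procedure achieves.

**Definition 4.1 (Query Complexity).** A *benchmark* is a distribution over queries. Each query has a finite candidate set, exactly $N$ answers, and one ranking from each of two models. An *evaluator* knows $N,\beta,\Delta$ and sees both rankings and the test answers of $N_q$ independent queries. Let $N_q^*$ be the least $N_q$ for which some evaluator selects the stronger model with probability at least $2/3$, on every benchmark where the strengths differ by at least $\Delta$.

**Theorem 4.3 (Optimal Number of Queries).**

*(a) For every metric $h$ and all fixed $\beta,\Delta\in(0,1)$,*

$$N_q^*=\exp\big(\Theta(N^{1/3})\big)\qquad(N\to\infty).$$

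*(b) For each standard metric there are $c,C>0$, depending only on the metric, such that $\exp(-c\alpha^2\beta N)\le\Delta\le c$ implies*

$$c\Big(\frac{\beta N}{\alpha}\Big)^{1/3}\ln^{2/3}\frac1\Delta\ \le\ \ln N_q^*\ \le\ C\Big(\frac{\beta N}{\alpha}\Big)^{1/3}\ln^{2/3}\frac1\Delta .$$

Thus no evaluator with polynomially many queries is always reliable, even when one model has closed-world MRR at least $0.99$ and the other at most $0.01$. The upper bound is attained by an explicit score. For each test answer, this score uses the filtered rank together with the number of test answers above it, which filtering normally discards.

### 4.3 Correlation between missing facts and ranks

The chance that an answer is missing may depend on its rank, or on whether other answers are missing.

**Theorem 4.4 (Expectation with Correlation).** *Fix a metric and a ranking.*

*(a) Suppose that answers are missing independently, with probability $b_r\in(0,1)$ at closed-world rank $r$. Let $m_r=M_{N_r}$ and $m_0=0$. The numerator of $S$ equals*

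$$\sum_{r\ge1}\frac{1-b_r}{b_r}\ \mathbb E\sum_{j=m_{r-1}}^{m_r-1}h(r+j).$$

*(b) Suppose only that $0<\beta_-\le P(X_i=1\mid X_1,\dots,X_{i-1})\le\beta_+<1$ for all $i$. Then*

$$\frac{1-\beta_+}{1-\beta_-}\cdot\frac{L(\beta_+)}{\beta_+N}\le S\le\frac{1-\beta_-}{1-\beta_+}\cdot\frac{L(\beta_-)}{\beta_-N}.$$

For example, let a classifier accept missing answers with probability $\ell_1$ and test answers with probability $\ell_2$. Then $(1-b_1)/b_1=\alpha\ell_2/(\beta\ell_1)$, and $m_1\sim B(N,\ell_1\beta)$ after averaging over the classifier. Part (a) gives the pooled MRR exactly as $(\ell_2/\ell_1)\,G_N(\ell_1\beta)/(\beta N)$. This is the pooled counterpart of Theorem 4.3 of Yang et al.

## 5 Relationship between focus-on-top and inconsistency

Yang et al. attribute degradation to the weight that a metric puts on top positions, and their experiments show that flatter metrics help. In the worst case, however, no fixed metric is flat enough.

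**Proposition 5.1 (Reversal for Every Metric).** *Fix a metric and $\beta,\varepsilon\in(0,1)$. For all large $N$, some ranking of strength at most $\varepsilon$ has a larger $\mathbb E(\mathfrak M)$ than some random ranking of strength $1-\varepsilon$.*

The mean rank is unbounded and lies outside Definition 3.2. Its pooled value is the closed-world mean rank plus $\beta(N-1)/2$, because $\mathbb EM_{i-1}=\beta(i-1)$. It therefore preserves the order of all models. This parallels the role of AUC in Krichene and Rendle (2020).

## 6 Conclusion and future work

We extended the logarithmic law for open-world MRR to arbitrary rankings and identified it as the lower end of a sharp range. We also determined the number of queries needed for a correct comparison, up to constants in the exponent.

The query lower bound is a worst-case result with small constants. We ran no experiments and do not claim that trained models attain it. Our evaluator also requires $N$ and $\beta$ to be known. It remains open which realistic conditions on rankings permit polynomially many queries.

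## A Appendix

### A.1 Proofs

#### A.1.1 Lemma 4.1

Since $X_i$ is independent of $M_{i-1}$,

$$S=S(\beta)=\frac1N\sum_i\mathbb E\,h\big(r_i+B(i-1,\beta)\big),\qquad \lambda S=\mathbb E\sum_iX_i\,h(r_i+M_{i-1}).\tag{4}$$

Delete the test answers and the answers of infinite rank, and pad the end of the list with false entities. A missing answer $i$ now has position $r_i+M_{i-1}$, and the $r$-th false entity has position $r+M_{N_r}$. The first $R+M_{N_R}$ positions hold the first $R$ false entities and the missing answers with $r_i\le R$. Therefore

$$\sum_{i:\,r_i\le R}X_i\,h(r_i+M_{i-1})=\sum_{r\le R}\big(h(r)-h(r+M_{N_r})\big)+\sum_{j=R+1}^{R+M_{N_R}}h(j).$$

The last sum is at most $Nh(R)\to0$. Letting $R\to\infty$ and taking expectations gives $\lambda S=L(\beta)$.

For (3), give the answers independent uniform labels in $[0,1]$, and call an answer missing if its label is at most $\beta$. Let $U$ be the largest label. A test answer exists exactly when $U>\beta$. Given a nonempty test set, the answer with label $U$ is uniform in that set, so its expected score is $\mathbb E(\mathfrak M)$.

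Given $U=u>\beta$, the index of this answer is uniform, and the other answers are missing independently with probability $\beta/u$. Hence

$$\mathbb E(\mathfrak M)=\mathbb E\big[S(\beta/U)\mid U>\beta\big].$$

The density of $U$ is $Nu^{N-1}$, which gives the integral in (3).

Finally, $S(b)$ is nonincreasing by (4), and $bS(b)$ is nondecreasing by (2). Thus $US(\beta)\le S(\beta/U)\le S(\beta)$. The inequalities follow from $\mathbb E[U\mid U>\beta]\ge N/(N+1)$. ∎

#### A.1.2 Corollary 4.1

The series for $\ln p$ gives $G_n(p)=\sum_{j\le n}(1-(1-p)^j)/j$. Also,

$$\mathbb EH_{B(n,p)}-\mathbb EH_{B(n-1,p)}=\mathbb E\frac p{1+B(n-1,p)}=\frac{1-(1-p)^n}n .$$

Hence $G_n(p)=\mathbb EH_{B(n,p)}$, and averaging (2) over the classifier gives $L(b)=G_N(\ell b)$. Since $pG_{N+1}'(p)=1-(1-p)^{N+1}$,

$$\frac d{du}\Big(u^{N+1}G_{N+1}(\ell\beta/u)\Big)=(N+1)\,u^NG_N(\ell\beta/u).$$

Substituting in (3) proves the formula. ∎

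#### A.1.3 Theorem 4.1

We first show that, for integers $r\ge1$ and $k\ge0$,

$$\frac1{r+\beta k}\le\mathbb E\frac1{r+B(k,\beta)}\le\frac1{r-1+\beta(k+1)}.\tag{5}$$

The left inequality is Jensen's. With $z=\alpha+\beta t\ge t$, the expectation equals $\int_0^1t^{r-1}z^k\,dt$. Moreover,

$$1\ge\int_0^1\big(t^{r-1}z^{k+1}\big)'dt\ge\big(r-1+\beta(k+1)\big)\int_0^1t^{r-1}z^k\,dt,$$

which is the right inequality.

By (5), every term of $\tilde L-L$ is nonnegative. Since $N_r\ge N_1$, the terms with $r\ge2$ sum to at most

$$\sum_{r\ge2}\Big(\frac1{r-1+\beta N_1}-\frac1{r+\beta N_1}\Big)=\frac1{1+\beta N_1}.$$

Adding the term $r=1$ gives $\tilde L-L\le\mathbb E[1/(1+B(N_1,\beta))]$. This is at most $1$, and at most $1/(\beta(N_1+1))$ by (5). ∎

#### A.1.4 Theorem 4.2

Write $x_r=\beta N_r$, $x(y)=x_{\lfloor y\rfloor}$ and $g(y,x)=1/y-1/(y+x)$. A ranking of strength $\ell'$ satisfies

$$\lambda\ell'=\sum_{r\ge1}\frac{x_r}{r(r+1)}=\int_1^\infty\frac{x(y)}{y^2}\,dy.\tag{6}$$

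We also use $\sum_{r\ge R}g(r,x)=\psi(R+x)-\psi(R)$.

**(a), lower end.** Let $f_i=1/r_i$ and $F_i=f_1+\dots+f_i$, so that $(i-1)f_i\le F_{i-1}$. By (4) and Jensen's inequality,

$$L\ge\sum_i\frac{\beta f_i}{1+\beta(i-1)f_i}\ge\sum_i\frac{\beta f_i}{1+\beta F_{i-1}}\ge\sum_i\ln\frac{1+\beta F_i}{1+\beta F_{i-1}}=\ln(1+\lambda\ell').$$

Conversely, taking $N_r=\lceil\ell N\rceil$ for all $r$ gives $L\le\psi(2+\lambda\ell)+\gamma\le\ln(1+\lambda\ell)+2$.

**(a), upper end.** Put $x^*(y)=\min\{\lambda,\kappa y\}$. Direct integration gives

$$\int_1^\infty\frac{x^*(y)}{y^2}\,dy=\lambda\ell,\qquad\int_1^\infty g(y,x^*(y))\,dy=J.$$

For each $y$, the concave function $x\mapsto g(y,x)-x/((1+\kappa)y)^2$ is maximized over $[0,\lambda]$ at $x^*(y)$. By (6), every ranking of strength at most $\ell$ therefore has $\int_1^\infty g(y,x(y))\,dy\le J$. For $y\in[r,r+1]$ we have $g(r,x_r)-g(y,x_r)\le1/r-1/(r+1)$. Summing over $r$ gives $L\le\tilde L\le J+1$.

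Conversely, take $N_r=\lfloor x^*(r)/\beta\rfloor$. Then $x(y)\le x^*(y)$, so the strength is at most $\ell$. The function $y\mapsto g(y,x^*(y))$ is decreasing, and $\partial_xg(r,x)\le r^{-2}$. Hence $\tilde L\ge J-\beta\pi^2/6$, and Theorem 4.1 gives $L\ge J-3$.

**(b), lower end.** Take any sequence of rankings of strength at least $\ell$, with $\lambda\to\infty$. Pass to a subsequence on which $L-\ln\lambda$ tends to its lower limit and $N_r/N\to p_r$ for every $r$. Let $p_\infty=\sup_rp_r$, and let $\rho$ be the first index with $p_\rho>0$. Dominated convergence in (6) shows that $\rho$ exists and that

$$\ell\le\sum_r\frac{p_r}{r(r+1)}\le\frac{p_\infty}\rho .$$

In particular, $\rho\le\rho_\ell$. Fix $R\ge\rho$. Dropping the terms $r<\rho$ in (2) and applying (5),

$$L\ge\sum_{r=\rho}^{R-1}\frac1r-o(1)+\sum_{r\ge R}g(r,x_R-1)=\ln(\lambda p_R)-\psi(\rho)-o(1).$$

Now let $R\to\infty$. Since $\ln r-\psi(r)$ decreases in $r$,

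$$\liminf\,(L-\ln\lambda)\ge\ln(\rho\ell)-\psi(\rho)\ge\ln(\rho_\ell\ell)-\psi(\rho_\ell)=\gamma-d(\ell).$$

For the matching bound, give rank $\rho_\ell$ to $k=\lceil\rho_\ell\ell N\rceil\le N$ answers and rank $\infty$ to the rest. The strength is at least $\ell$, and

$$L\le\psi(\rho_\ell+\beta k)-\psi(\rho_\ell)=\ln\lambda+\gamma-d(\ell)+o(1).$$

**(b), upper end.** For every ranking,

$$\tilde L=\psi(1+\lambda)+\gamma-D,\qquad D=\sum_r\Big(\frac1{r+x_r}-\frac1{r+\lambda}\Big)\ge0.$$

This gives the upper bound on $L_{\max}$. For $1\le a\le\lambda$, take $N_r=\min\{N,\lceil ar/\beta\rceil\}$. Only terms with $r<\lambda/a$ contribute to $D$, and each is at most $1/(ar)$. Together with Theorem 4.1 and (6), this gives

$$D\le\frac{1+\ln\lambda}a,\qquad\tilde L-L\le\frac1a,\qquad\lambda\ell'\le a(1+\ln\lambda)+1.\tag{7}$$

With $a=\sqrt\lambda$, the strength tends to zero and $L=\ln\lambda+\gamma+o(1)$.

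**(c).** Write $d=d(\ell)$, which is positive. Choose $a=(1+\varepsilon)\ln\lambda/d$ in (7). For large $\lambda$, the value of $L$ exceeds $L_{\min}(\ell)$ by a positive constant, and $\lambda\ell'\le(1+\varepsilon+o(1))\ln^2\lambda/d$.

Conversely, any ranking as in (c) has $D\le d+o(1)$, by (b) and $L\le\tilde L$. Let $R=\lfloor\lambda/\ln\lambda\rfloor$. Then $\sum_{r\le R}1/(r+x_r)\le D+R/\lambda\le d+o(1)$. By Cauchy–Schwarz and (6),

$$\Big(\sum_{r\le R}\frac1{\sqrt{r(r+1)}}\Big)^2\le\sum_{r\le R}\frac1{r+x_r}\ \sum_{r\le R}\frac{r+x_r}{r(r+1)}\le(d+o(1))\big(\ln(R+1)+\lambda\ell'\big).$$

The left side is $(1+o(1))\ln^2\lambda$, so $\lambda\ell'\ge(1-o(1))\ln^2\lambda/d$. ∎

#### A.1.5 Theorem 4.3, upper bounds

Put $\sigma^2=\beta N/\alpha$. We estimate the strength of each model separately.

**Step 1: representing the metric.** Let $\Omega=[0,1)\cup\{t\in\mathbb C:|t|=1/2\}$. We choose a complex measure $\mu$ on $\Omega$, of total variation at most some $V\ge1$, such that

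$$\Big|h(r)-\int t^{r-1}d\mu(t)\Big|\le\Delta/8\quad\text{for all }r.\tag{8}$$

MRR, $p$-MRR and log-MRR are represented exactly by probability measures with positive densities on $(0,1)$. This follows from

$$r^{-p}=\frac1{\Gamma(p)}\int_0^1t^{r-1}\ln^{p-1}(1/t)\,dt,\qquad\frac1{\ln(r+1)}=\int_0^\infty(r+1)^{-p}dp.\tag{9}$$

For a general metric, choose $K$ with $h(K+1)\le\Delta/8$. Let $\mu$ have density $\sum_{j<K}h(j+1)t^{-j}$ with respect to the uniform probability measure on $|t|=1/2$. It represents $h(r)\,\mathbb I(r\le K)$, so (8) holds with $V=2^K$. For Hits@$K$, this $V$ does not depend on $\Delta$.

**Step 2: an unbiased statistic.** For a test answer $e$, let $u(e)$ be its filtered rank minus one, and let $v(e)$ be the number of test answers above it. For $|\zeta|=1$, put $w=(1-\beta\zeta)/\alpha$ and

$$Z(\zeta)=\frac1{\alpha N}\sum_{e}\zeta^{u(e)}w^{v(e)}=\frac1{\alpha N}\sum_i(1-X_i)\,\zeta^{r_i-1}\prod_{j<i}\big(X_j\zeta+(1-X_j)w\big).$$

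Each factor in the product has mean $1$ and second absolute moment $1+(\beta/\alpha)|1-\zeta|^2$. Given the $r_i$, independence and Minkowski's inequality yield

$$\mathbb EZ(\zeta)=\frac1N\sum_i\zeta^{r_i-1},\qquad\mathbb E|Z(\zeta)|^2\le\alpha^{-1}e^{\sigma^2|1-\zeta|^2}.\tag{10}$$

**Step 3: continuation from a short arc.** Set

$$\tau=\ln(8V/\Delta),\qquad\theta=\min\{1,(\tau/\sigma^2)^{1/3}\},\qquad\Lambda=3\pi\tau/\theta .$$

Let $\mathcal A=\{e^{i\phi}:|\phi|\le\theta\}$, and let $P_t$ be the Poisson probability measure of the point $t$ on the unit circle. We have $P_t(\mathcal A)\ge\theta/(3\pi)$ for $t\in\Omega$. Indeed, the Poisson kernel is nonincreasing in $|\phi|$ when $t\in[0,1)$, and it is at least $1/3$ when $|t|=1/2$.

Let $\Phi$ be analytic in the unit disc with $\ln|\Phi(t)|=\Lambda P_t(\mathcal A)$. It is bounded, and $|\Phi|\ge e^\tau$ on $\Omega$. Almost everywhere on the circle, its modulus is $e^\Lambda$ on $\mathcal A$ and $1$ elsewhere. The Poisson formula for bounded analytic functions gives

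$$t^{r-1}=\int\zeta^{r-1}\frac{\Phi(\zeta)}{\Phi(t)}\,P_t(d\zeta).$$

For $t\in\Omega$, the part of this integral outside $\mathcal A$ has modulus at most $e^{-\tau}$. Define a measure on $\mathcal A$ by

$$\eta(d\zeta)=\int_\Omega\frac{\Phi(\zeta)}{\Phi(t)}\,P_t(d\zeta)\,d\mu(t).$$

Its total variation is at most $Ve^\Lambda$. By (8), $|h(r)-\int_{\mathcal A}\zeta^{r-1}d\eta|\le\Delta/4$ for all $r$.

**Step 4: the evaluator.** Give each query the score $\operatorname{Re}\int_{\mathcal A}Z\,d\eta$, and select the model with the larger average. By (10), this score estimates the strength with bias at most $\Delta/4$ and variance at most $v_0=\alpha^{-1}V^2e^{2\Lambda+\sigma^2\theta^2}$.

Take $N_q=\lceil96v_0/\Delta^2\rceil$. By Chebyshev's inequality, each average has error less than $\Delta/2$ with probability at least $5/6$. The selection is then correct with probability at least $2/3$. Since $2\Lambda+\sigma^2\theta^2\le20((\sigma\tau)^{2/3}+\tau)$, we obtain

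$$\ln N_q^*\le20(\sigma\tau)^{2/3}+22\tau+\ln(3/\alpha).$$

In (a), $\tau$ and $\alpha$ are constants, so this is $O(N^{1/3})$. In (b), $\tau=\Theta(\ln(1/\Delta))$, and for small $c$ we have $1\le\ln(1/\Delta)\le\alpha^3\sigma^2$. Thus $\tau=O(\sigma^2)$ and $1/\alpha\le\sigma^{2/3}$, so the whole bound is $O((\sigma\tau)^{2/3})$. ∎

#### A.1.6 Theorem 4.3, lower bounds

For a finitely supported sequence $\nu$, write $\hat\nu(z)=\sum_a\nu(a)z^a$. The norm $\|\cdot\|$ of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

The first lemma is the construction of Špalek (2008), with the nodes of Bun and Thaler (2013).

**Lemma A.1 (Two Priors).** *For integers $q\ge2$ and $k\ge1$, there are probability vectors $\pi_\pm$ on $\{0,\dots,qk^2\}$ with equal moments up to order $k$, such that $\pi_+(0)\ge q/(q+5)$ and $\pi_-(0)=0$.*

*Proof.* Take the $k+2$ nodes $0,1,q,4q,\dots,qk^2$, with divided-difference weights $\omega(x)=\prod_{y\ne x}(x-y)^{-1}$. These weights alternate in sign and annihilate all polynomials of degree at most $k$. Normalize the weights with the sign of $\omega(0)$ to obtain $\pi_+$, and the others to obtain $\pi_-$. The two normalizing masses agree, so the moments agree.

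For $1\le j\le k$ we have $\prod_{0\le i\le k,\,i\ne j}|j^2-i^2|=(k-j)!\,(k+j)!/2$. Therefore

$$\Big|\frac{\omega(qj^2)}{\omega(0)}\Big|=\frac{2\,(k!)^2}{(qj^2-1)(k-j)!\,(k+j)!}\le\frac4{qj^2}.$$

The nonzero nodes of $\pi_+$ are those with odd $j$. Their ratios sum to at most $\pi^2/(2q)<5/q$. ∎

**The two benchmarks.** Let $\pi_\pm$ be distinct probability vectors on $\{0,\dots,A\}$, and put $\nu=\pi_+-\pi_-$. Choose $n\ge1$ with $N_c:=N-4n-2A\ge1$, and let $T=n+A$.

The candidates form four blocks $I_1,I_1',I_2,I_2'$ of size $T$, and a core $I_0$ of size $N_c$. Each has a fixed internal order. The two models rank them as follows:

$$\text{model 1: }\ I_1,\ I_0,\ I_1',\ I_2,\ I_2';\qquad\text{model 2: }\ I_2,\ I_0,\ I_2',\ I_1,\ I_1'.$$

Given $(a_1,a_2)$, choose independently a uniform $a_j$-subset of $I_j$ and a uniform $(A-a_j)$-subset of $I_j'$, for $j=1,2$. These are the false entities. All other candidates are answers, and there are exactly $N$ of them.

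In benchmark $+$, draw $(a_1,a_2)$ from $\pi_+\otimes\pi_-$. In benchmark $-$, draw it from $\pi_-\otimes\pi_+$. Let $\Delta_0$ be the strength of model 1 minus that of model 2 in benchmark $+$. By symmetry, the difference in benchmark $-$ is $-\Delta_0$.

**Lemma A.2 (Indistinguishability).** *Suppose that $\hat\nu$ has a zero of order at least $k\ge1$ at $1$, that $220\,\alpha A^2\le\beta nk$, and that $\Delta_0\ge\Delta$. Then $N_q^*\ge e^k/6$.*

*Proof.* Let $Q_\pm$ be the joint law of the numbers of test answers in $I_1$ and $I_1'$ when $a_1\sim\pi_\pm$. Given the counts in all five parts, the test set is uniform under both benchmarks. The count in the core is independent of the others and has the same law under both. Hence the total variation distance for one query is

$$\mathrm{TV}(Q_+\otimes Q_-,\,Q_-\otimes Q_+)\le\|Q_+-Q_-\|_1 .$$

Put $X=\beta+\alpha x$ and $Y=\beta+\alpha y$, polynomials of norm $1$. The generating function of $Q_+-Q_-$ is $(XY)^n\sum_a\nu(a)X^{A-a}Y^a$.

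Taylor's formula at $1$ reads

$$z^a=\sum_{j<k}\binom aj(z-1)^j+(z-1)^k\sum_{j=0}^{a-k}\binom{a-1-j}{k-1}z^j ,$$

and the last sum has norm $\binom ak$. It follows that $\hat\nu(z)=(z-1)^k\sum_{j\le A-k}c_jz^j$ with $\sum_j|c_j|\le2\binom Ak\le2(eA/k)^k$. The generating function therefore equals

$$(XY)^n(Y-X)^k\sum_jc_jX^{A-k-j}Y^j .$$

Let $n'=\lfloor n/k\rfloor$. The likelihood ratio of $B(n',\alpha)$ to $B(n'+1,\alpha)$ at $j$ is $(n'+1-j)/(\beta(n'+1))$. Under the second law it has mean $1$ and variance $\alpha/(\beta(n'+1))$. Writing $Y-X=(Y-1)-(X-1)$ and applying Cauchy–Schwarz,

$$\|(Y-X)(XY)^{n'}\|\le2\|X^{n'+1}-X^{n'}\|\le2\sqrt{\frac{\alpha k}{\beta n}} .$$

Using this bound for each of the $k$ factors gives

$$\|Q_+-Q_-\|_1\le2\Big(2eA\sqrt{\frac{\alpha}{\beta nk}}\Big)^k\le2e^{-k},$$

because $4e^4<220$. An evaluator that succeeds on both benchmarks needs total variation at least $1/3$ between the two samples. Thus $2N_qe^{-k}\ge1/3$. ∎

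**Proof of (a).** Take the priors of Lemma A.1 and multiply their support points by an integer $m\ge1$. The moments still agree, and $A=mqk^2$. Under model $j$, every answer in the core has closed-world rank $a_j+1$. All other answers have scores in $[0,1]$. Hence

$$\Delta_0\ge\frac{N_c}N\Big(\frac q{q+5}-h(m+1)\Big)-\frac{N-N_c}N .$$

Set $n=\lfloor\varepsilon N\rfloor$ and $k=\lfloor c_0N^{1/3}\rfloor$, so that $A=O(N^{2/3})$. Choose the constants $q,m$ large and $\varepsilon$ small, so that $\Delta_0\ge\Delta$ for large $N$. Then choose $c_0>0$ so small that $220\,\alpha m^2q^2k^3\le\beta n$ for large $N$. Lemma A.2 gives $\ln N_q^*=\Omega(N^{1/3})$. ∎

**Proof of (b).** Placing $K-1$ additional false entities at the top of both rankings reduces Hits@$K$ to Hits@1. By (9), we may therefore assume that $h(r)=\int t^{r-1}d\mu(t)$ for a probability measure on $[0,1)$ with $\mu_0:=\mu([0,1/4])>0$. For Hits@1, $\mu$ is the point mass at $0$, with $0^0=1$.

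For small gaps the contribution of the four blocks cannot be discarded. We claim that

$$\hat\nu\ge0\text{ on }[0,1]\quad\Longrightarrow\quad\Delta_0\ge\frac{N_c-1}N\int\hat\nu\,d\mu.\tag{11}$$

By linearity it suffices to treat $h(r)=t^{r-1}$. Fix $a_1=a$ and consider model 1. For a uniformly chosen answer in $I_1$, the number of false entities above it is uniform on $\{0,\dots,a\}$. For an answer in $I_1'$, it is uniform on $\{a,\dots,A\}$. With $\xi=t+(1-t)y$, the two mean scores are

$$\varphi_1(a)=\frac1{a+1}\sum_{j=0}^at^j=\int_0^1\xi^a\,dy,\qquad\varphi_2(a)=\frac1{A-a+1}\sum_{j=a}^At^j=\int_0^1\xi^A(t/\xi)^a\,dy .$$

Both $\xi$ and $t/\xi$ lie in $[0,1]$. Hence $\sum_a\nu(a)\varphi_1(a)$ and $\sum_a\nu(a)\varphi_2(a)$ are nonnegative.

The expected total score of $I_1\cup I_1'$ is

$$W(a)=(T-a)\varphi_1(a)+(T-A+a)\varphi_2(a)=(T+1)\big(\varphi_1(a)+\varphi_2(a)\big)-t^a-\sum_{j=0}^At^j .$$

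Since $\sum_a\nu(a)=0$, we get $\sum_a\nu(a)W(a)\ge-\hat\nu(t)$.

The other pair of blocks comes after exactly $A$ false entities. The expected total score of model 1 is thus $W(a_1)+N_ct^{a_1}+t^AW(a_2)$, and that of model 2 is obtained by exchanging $a_1$ and $a_2$. Therefore

$$N\Delta_0=(1-t^A)\sum_a\nu(a)W(a)+N_c\,\hat\nu(t)\ge(N_c-1)\,\hat\nu(t),$$

which proves (11).

It remains to choose the parameters. Let $s$ be the largest even integer with $\mu_08^{-s}\ge\Delta$. With $\sigma^2=\beta N/\alpha$, put

$$k_1=\Big\lfloor\frac{(\sigma^2/s)^{1/3}}{60}\Big\rfloor,\qquad k=sk_1,\qquad A=5sk_1^2,\qquad n=\lfloor N/16\rfloor .$$

If the constant $c$ in the theorem is small enough, then $s\ge2$, $k_1\ge2$, $N\ge16$ and

$$\tfrac14\ln(1/\Delta)\le s\le\ln(1/\Delta)\le\alpha^3\sigma^2 .$$

Consequently $A\le(s\sigma^4)^{1/3}/720\le N/16$, and so $N_c-1\ge N/2$. Also,

$$220\,\alpha A^2=5500\,\alpha\,(sk_1^3)\,k\le\frac{5500}{60^3}\,\beta Nk\le\beta nk .$$

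Let $P$ be the generating function of the difference of the priors in Lemma A.1, with $q=5$ and order $k_1$. Then $\|P\|\le2$, and $P(t)\ge1/2-t$ on $[0,1]$. Define $\nu$ by

$$\hat\nu=2P^s/\|P^s\| .$$

Its coefficients sum to zero and have norm $2$. Its positive and negative parts are therefore probability vectors on $\{0,\dots,A\}$, and we use them as $\pi_\pm$.

The polynomial $\hat\nu$ has a zero of order at least $k$ at $1$. It is nonnegative on $[0,1]$ because $s$ is even, and it is at least $2\cdot8^{-s}$ on $[0,1/4]$. By (11), $\Delta_0\ge\mu_08^{-s}\ge\Delta$. Lemma A.2 now gives

$$\ln N_q^*\ge k-\ln6\ge\frac k2\ge\frac{(\sigma s)^{2/3}}{240},$$

which is the claimed bound. ∎

#### A.1.7 Theorem 4.4

(a) For an answer with $r_i=r$, independence gives

$$\mathbb E\big[(1-X_i)h(r+M_{i-1})\big]=\frac{1-b_r}{b_r}\,\mathbb E\big[X_i\,h(r+M_{i-1})\big].$$

As $i$ runs over the missing answers of closed-world rank $r$, the count $M_{i-1}$ runs over $m_{r-1},\dots,m_r-1$. Summing proves the formula.

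(b) Generate the $X_i$ in order by comparing independent uniform variables $U_i$ with their conditional probabilities. Then $\mathbb I(U_i\le\beta_-)\le X_i\le\mathbb I(U_i\le\beta_+)$. The sum $\sum_i(1-X_i)h(r_i+M_{i-1})$ is nonincreasing in each $X_j$. By Lemma 4.1, its expectation lies between $(1-\beta_+)L(\beta_+)/\beta_+$ and $(1-\beta_-)L(\beta_-)/\beta_-$. The denominator of $S$ lies between $(1-\beta_+)N$ and $(1-\beta_-)N$. ∎

#### A.1.8 Proposition 5.1

Let $L^*$ be the value of (2) for the perfect ranking. By (4), $L^*\ge\beta$. The strong model is perfect with probability $1-\varepsilon$ and otherwise retrieves nothing. By (3), it reports at most $(1-\varepsilon)L^*/(\beta N)$ in expectation.

Choose $R$ with $h(R+1)\le\varepsilon/2$. The weak ranking gives rank $1$ to $k=\lfloor\varepsilon N/2\rfloor$ answers and rank $R+1$ to the rest, so its strength is at most $\varepsilon$. By (2),

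$$L^*-L\le R\;\mathbb E\,h\big(1+B(k,\beta)\big)\to0 .$$

By (3), it reports at least $(1-o(1))L^*/(\beta N)$ in expectation. ∎

### A.2 Details of Table 1

For ranking A, $L=G_{700}(1/2)\in[6.435,6.436]$. For ranking B,

$$\tilde L=H_{500}-(H_{69}-H_{50})+(H_{519}-H_{500})\in[6.510,6.511].$$

Theorem 4.1 gives $0\le\tilde L-L\le2/101$, so $L\in[6.490,6.511]$. In both cases (3) gives $L/500.5\le\mathbb E(\mathfrak M)\le L/500$, which yields the intervals in the table.
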